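# Reachability Constrained Reinforcement Learning Converges Globally, at the Minimax Rate, with at Most SA Violations

Claude

*Autonomous unpublished manuscript*

## Abstract

Reachability constrained reinforcement learning (RCRL) asks for the best persistently safe policy on the largest feasible set, and for the smallest peak violation outside it. Yu et al. (2022) gave an asymptotic guarantee of local optimality for finite deterministic systems with bounded episode length. Later guarantees for RCRL remain asymptotic or require a known model. This paper proposes an optimistic RCRL algorithm for finite MDPs with $S$ states, $A$ actions and unknown stochastic dynamics. Almost surely, its output is globally optimal after finitely many episodes, and at most $SA$ episodes with a feasible initial state ever violate the constraint. The expected optimality gaps of the first $K$ training episodes sum to $\tilde O(\sqrt{SAK}+S^2A)$. This bound does not involve the episode length or the smallest transition probability. Lower bounds show that the violation count is optimal up to a constant, and the leading term up to logarithms.

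## 1 Introduction

Safe control requires a state constraint $h(s_t)\le0$ to hold at every time. This is achievable only from part of the state space, the largest feasible set. RCRL (Yu et al., 2022) builds that set into the learning problem. From a feasible state the agent maximizes return without ever violating the constraint. From any other state it minimizes the worst violation along its trajectory.

The main theorem of Yu et al. states that a three-time-scale actor-critic converges almost surely to a *locally* optimal policy. It assumes a finite deterministic MDP whose episodes have bounded length. It gives no rate, and its authors leave violations during learning to future work.

A sharp global guarantee faces two obstacles. First, an action may be infeasible because of an arbitrarily rare transition, so the feasible set cannot be learned in advance. The learner's target can then change up to $SA$ times, in a way that depends on its data. Restarting at each change loses a factor $\sqrt{SA}$, and concentration over all value functions loses $\sqrt S$. Second, the peak violation is neither additive nor discounted. Dynamic programming for it uses up to $S^2$ states and has no contraction factor.

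This paper proposes an algorithm that overcomes both obstacles. Its critics only increase, and their increments are estimated on nested windows of fresh data. Our main contributions are:

- **Global convergence.** In every finite MDP, the output policy is almost surely globally optimal from some point on.
- **Minimax rate with finitely many violations.** The cumulative gap is $\tilde O(\sqrt{SAK}+S^2A)$, with no cancellation between episodes or initial states. At the same time, at most $SA$ episodes with a feasible start are unsafe. This is the main technical result.
- **Matching lower bounds** for the leading term and for the number of violations.

The algorithm is tabular and differs from the gradient method of Yu et al. We strengthen the guarantee for their problem, and make no claim about neural implementations.

## 2 Related Work

**Reachability constrained learning.** Ganai et al. (2023) treat a stochastic variant of RCRL and again obtain asymptotic convergence to a local optimum. Feasible policy iteration (Yang et al., 2023) converges globally, using exact dynamic programming in a deterministic model. Zhang et al. (2026) analyze augmented statewise multipliers. Rao et al. (2026) give an asymptotic two-time-scale analysis of a joint safety and reward operator. We know of no earlier minimax rate for RCRL.

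**Almost-sure constraints.** Deleting an action once it is seen to lead to a doomed state is the barrier learning of Castellano et al. (2021). Their detection times, and the sample bounds of Castellano et al. (2022), deteriorate as the smallest positive transition probability tends to zero. Xiong et al. (2023) and Zuo et al. (2026) bound regret under stepwise constraints with noisy costs, which we do not consider. Their bounds are polynomial in the horizon, and their worst-case violation bounds grow with $K$.

**Regret without horizon dependence.** For unconstrained additive rewards and a fixed horizon, Zhang et al. (2022) removed the horizon from the regret, and Zhou et al. (2026) reached $\tilde O(\sqrt{SAK}+S^8A^3)$. On the $S^2$ states needed for the peak, that leading term becomes $S\sqrt{AK}$, and the constraint remains unhandled. From this line we take the idea of comparing a visit count with the most visits any policy can make. Inequality (7) below plays the role of the total-deviation bound of Zhou et al.

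**Other ingredients.** We use optimism over confidence sets (Jaksch et al., 2010), monotone one-step backups (Efroni et al., 2019), and the running maximum as an extra state variable (e.g., Veviurko et al., 2024). Our nested windows build on reference values (Zhang et al., 2020) and recursive variance reduction (Jin et al., 2024).

## 3 When Feasible Sets Meet Stochastic Dynamics

### 3.1 Notation

Let $M=\langle\mathcal S,\mathcal A,P,r,h,\gamma\rangle$ be an MDP with $S\ge2$ states and $A$ actions. The reward $r\in[0,1]$, the constraint function $h\le1$ and the discount $\gamma\in(0,1)$ are known. The kernel $P$ is unknown. Each episode starts from an independent draw of an unknown distribution $d_0$ with support $\mathcal S_0$.

One absorbing state $\dagger$, with $r=0$ and $h\le0$, ends the episode. It need not be reachable. Policies may be randomized and history dependent. We write $u^+=\max\{u,0\}$ and $V^\pi(s)=\mathbb E^\pi_s\sum_t\gamma^tr(s_t,a_t)$.

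To train on a system that may run forever, the learner ends the episode after each action with a probability $q\in[0,(1-\gamma)/2]$ of its choice. Training thus takes place in the MDP $M_q$ with kernel $(1-q)P+q\delta_\dagger$ and discount $\gamma_q=\gamma/(1-q)$. Returns are the same in $M_q$ and $M$. Also $1-\gamma_q\ge(1-\gamma)/2$ and $M_0=M$.

### 3.2 Definition of Feasible Sets

**Definition 3.1 (Safety value and feasible set).** Let
$$V_h^\pi(s)=\mathbb E_s^\pi\Big[\sup_{t\ge0}h^+(s_t)\Big],\qquad V_h^*=\inf_\pi V_h^\pi,\qquad \mathcal S_f=\{s:\ V_h^\pi(s)=0\text{ for some }\pi\}.$$
A pair $(s,a)$ is *feasible* if $s\in\mathcal S_f$ and $P(\mathcal S_f\mid s,a)=1$. For $s\in\mathcal S_f$, let $V^*(s)=\sup\{V^\pi(s):V_h^\pi(s)=0\}$.

For deterministic dynamics and policies, $V_h^\pi$ is the positive part of the safety value of Yu et al. We write $V^\pi_{h,q}$ and $V^*_{h,q}$ for the safety values in $M_q$. Resets only truncate trajectories, so $V^*_{h,q}\le V_h^*$ and the feasible pairs are unchanged.

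**Lemma 3.2 (Structure of optimal policies).** We have $V_h^\pi(s)=0$ if and only if $\pi$, started at $s$, almost surely plays only feasible pairs. A deterministic stationary policy attains $V^*$ on $\mathcal S_f$. A deterministic stationary policy of $(s_t,y_t)$, where $y_t=\max_{u\le t}h^+(s_u)$, attains $V_h^*$ on $\mathcal S$.

*Proof.* See Appendix A.1.

### 3.3 Identification of the Feasible Set

The learner keeps sets $\mathcal A(s)$ of *permitted* actions. Initially $\mathcal A(s)=\mathcal A$ if $h(s)\le0$, and $\mathcal A(s)=\emptyset$ otherwise. Let $F=\{s:\mathcal A(s)\neq\emptyset\}$.

**Deletion rule.** An episode starting in $F$ plays permitted actions while it remains in $F$. If it first leaves $F$ through the pair $(s,a)$, it is completed with a fixed action. Then $a$ is deleted from $\mathcal A(s)$.

**Proposition 3.3.** Almost surely, no feasible pair is deleted, $\mathcal S_f\subseteq F$ at all times, and at most $SA$ episodes start in $F$ and leave it.

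*Proof.* See Appendix A.2.

## 4 Optimistic Reachability Constrained Reinforcement Learning

### 4.1 Problem Statement

The problem of Yu et al., posed over all policies, is
$$\max_\pi\ \mathbb E_{s\sim d_0}\big[V^\pi(s)\mathbf 1_{s\in\mathcal S_f}-V_h^\pi(s)\mathbf 1_{s\notin\mathcal S_f}\big]\quad\text{subject to}\quad V_h^\pi=0\ \text{ on }\mathcal S_f\cap\mathcal S_0.\tag{RCRL}$$
We measure progress by
$$\mathrm{Gap}_q(\pi)=\mathbb E_{s\sim d_0}\Big[V_{h,q}^\pi(s)-V_{h,q}^*(s)+(1-\gamma)\big(V^*(s)-V^\pi(s)\big)^+\mathbf 1_{s\in\mathcal S_f}\Big].$$
The factor $1-\gamma$ scales returns to $[0,1]$. The positive part prevents return gained by unsafe play from offsetting losses elsewhere. By Lemma 3.2, $\mathrm{Gap}_0(\pi)=0$ exactly when $\pi$ is a global solution of (RCRL).

### 4.2 Algorithm with Monotone Critics

We use two copies of one critic. Each works on at most $S^2$ *nodes*. A node $x$ lies over a state $s$, and moves to $x\oplus s'$ when the next state is $s'$.

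| | Reward critic | Safety critic |
|---|---|---|
| Node $x$ | $s$ | $(s,y)$, with $y$ a value of $h^+$ |
| Initial node | $s_0$ | $(s_0,h^+(s_0))$ |
| $x\oplus s'$ | $s'$ | $(s',\max\{y,h^+(s')\})$ |
| Available actions | $\mathcal A(s)$ | $\mathcal A$ |
| Discount $\beta$ | $\gamma_q$ | $1$ |
| Cost $c(x,a)$ | $(1-\beta)(1-r(s,a))$ | $0$ |
| Terminal nodes | $\dagger$ and all $s\notin F$, with value $1$ | $(\dagger,y)$, with value $y$ |

In both cases $0\le c\le1-\beta$. For a function $U$ on nodes, $U[x]$ denotes the function $s'\mapsto U(x\oplus s')$.

A critic lives for $N$ episodes, where $N$ is a power of two, and uses only the transitions made under its own control. Its table $W$ starts at zero on nonterminal nodes. On terminal nodes it equals the terminal value, including nodes that become terminal later. Set
$$\iota=10\log(2SAN),\qquad\eta=\frac1{NS^2},\qquad I=\min\{\lceil\log_2S\rceil,\log_2N\}.$$

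**Nested windows.** For $i=0,\dots,I$, split the $N$ episodes into $2^i$ consecutive *level-$i$ blocks* of equal length. Let $U_i$ be the table at the start of the current level-$i$ block. With $U_{-1}=0$ and $U_{I+1}=W$,
$$W=\sum_{i=0}^{I+1}D_i,\qquad D_i=U_i-U_{i-1}.$$
For $i\le I$, the increment $D_i$ is fixed before any sample of the current level-$i$ block is drawn.

**Confidence sets.** Let $x$ lie over $s$. Let $n_i$ be the number of earlier plays of $(s,a)$ in the current level-$i$ block, and let $\hat p_i$ be the empirical distribution of their next states. Write $n=n_0$. A distribution $p$ *passes the test* $(f,i)$ if $n_i=0$ or
$$|(p-\hat p_i)f|\le\lambda\,\mathrm{Var}_p(f)+\frac{\iota}{\lambda n_i}\qquad\text{for all }\lambda\in[\eta,1].\tag{1}$$
The set $\mathcal P(x,a)$ consists of the distributions that pass $(\mathbf 1_{s'},0)$ for all $s'$ and $(D_i[x],i)$ for all $i\le I$. If it is empty, we replace it by the simplex. It is compact and convex, since $\mathrm{Var}_p(f)$ is concave in $p$.

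**Update.** At node $x$ the critic computes, for each available action,
$$Q(x,a)=c(x,a)+\beta\min_{p\in\mathcal P(x,a)}pW[x]-\frac1{\max\{n,1\}}.\tag{2}$$
It chooses a minimizing action $a$, sets $W(x)\leftarrow\max\{W(x),Q(x,a)\}$, and plays $a$. A step thus solves at most $A$ convex programs in $S$ variables. The table never decreases and stays in $[0,1]$.

> **Algorithm 1: Optimistic RCRL**
>
> Apply the deletion rule in every episode. For stages $j=1,2,\dots$:
>
> 1. **Explore.** Run one episode with uniformly random actions, drawn from $\mathcal A(s_t)$ if $s_0\in F$ and from $\mathcal A$ otherwise.
> 2. **Learn.** Create fresh critics with $N=2^j$ and run $N$ episodes. The reward critic acts if $s_0\in F$, and the safety critic acts otherwise.
> 3. **Output.** Estimate $P$ from all transitions so far that were not resets, sending unseen pairs to $\dagger$. From $s_0\in F$, the output $\hat\pi_j$ maximizes the estimated return with permitted actions, treating states outside $F$ as terminal. From $s_0\notin F$, it minimizes the estimated safety value. Both parts are deterministic and stationary as in Lemma 3.2.

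**Remark 4.1 (No discount for safety).** Yu et al. train on the target $(1-\gamma)h(s)+\gamma\max\{h(s),Q_h(s',a')\}$ of Fisac et al. (2019). Suppose $h(s)=-1$, and an action leads to a state with $h=\epsilon>0$ and then to $\dagger$. The target is $\gamma\epsilon-(1-\gamma)$, so this infeasible action looks feasible when $\epsilon$ is small. We therefore keep the safety value undiscounted.

## 5 Convergence Analysis

We need only that training episodes end.

**Assumption 5.1 (Episodes end).** Either $q>0$, or every policy reaches $\dagger$ almost surely from every state.

Any finite MDP satisfies this with $q>0$. The setting of Yu et al. satisfies it with $q=0$.

Let $\pi_k$ be the policy executed in episode $k$. It includes the updates made within that episode, and is determined by the learner's memory before $s_0$ is drawn.

**Theorem 5.2.** Under Assumption 5.1, Algorithm 1 has the following properties.

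1. *(Global convergence.)* Almost surely, for all large $j$, the output $\hat\pi_j$ is a global solution of (RCRL) in $M$, and $F\cap\mathcal S_0=\mathcal S_f\cap\mathcal S_0$.
2. *(Violations.)* Almost surely, at most $SA$ episodes of the entire run start in $\mathcal S_f$ and violate the constraint.
3. *(Rate.)* There is an absolute constant $C$ such that, for every $K$ and with $\ell=\log(2SAK)$,
$$\mathbb E\sum_{k=1}^K\mathrm{Gap}_q(\pi_k)\le C\big(\ell^2\sqrt{SAK}+\ell^4S^2A\big).$$
If the dynamics are deterministic and $q=0$, the first term can be dropped.

*Proof.* Part 2 follows from Proposition 3.3, since $h\le0$ on $F$. See Appendices A.3 and A.4 for parts 1 and 3.

Hence a policy drawn uniformly from $\pi_1,\dots,\pi_K$ has expected gap at most $\epsilon$ for some $K=\tilde O(SA/\epsilon^2+S^2A/\epsilon)$. The next result shows that parts 2 and 3 are tight.

**Theorem 5.3.** Let $S\ge3$, $A\ge2$ and $q=0$. For every learner:

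1. For each $K\ge SA$, some MDP has $\mathbb E\sum_{k\le K}\mathrm{Gap}_0(\pi_k)\ge\sqrt{(S-2)AK}/32$.
2. In some deterministic MDP with $\mathcal S_0\subseteq\mathcal S_f$, the expected number of violating episodes is at least $(S-2)(A-1)/2$.

In both MDPs every episode ends within two steps.

*Proof.* See Appendix A.5.

**Remark 5.4 (Resets).** When $q>0$, part 1 concerns the original infinite-horizon problem, while part 3 concerns peaks within training episodes, uniformly in $q$. No uniform rate is possible for the infinite-horizon peak. Let two actions lead to two safe self-loops, one of which leaks to a violation with probability $p$. As $p\to0$, a fixed number of finite episodes cannot tell them apart (compare Yang et al., 2022).

## 6 Concluding Remarks

In finite MDPs, RCRL can be solved globally with finitely many avoidable violations. Its leading cost in episodes is that of a contextual bandit. The rate matches the lower bound, up to logarithms, once $K\ge S^3A$. We have not shown that the $S^2A$ term is necessary. The analysis relies on tables and on exact knowledge of $h$, so continuous states and function approximation remain open.

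## References

- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Castellano, Min, Bazerque, Mallada (2021). Learning to act safely with limited exposure and almost sure certainty. arXiv:2105.08748.
- Castellano, Min, Bazerque, Mallada (2022). Reinforcement learning with almost sure constraints. *L4DC*.
- Efroni, Merlis, Ghavamzadeh, Mannor (2019). Tight regret bounds for model-based reinforcement learning with greedy policies. *NeurIPS*.
- Fisac, Lugovoy, Rubies-Royo, Ghosh, Tomlin (2019). Bridging Hamilton-Jacobi safety analysis and reinforcement learning. *ICRA*.
- Ganai, Gong, Yu, Herbert, Gao (2023). Iterative reachability estimation for safe reinforcement learning. *NeurIPS*.
- Jaksch, Ortner, Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*.
- Jin, Karmarkar, Sidford, Wang (2024). Truncated variance reduced value iteration. *NeurIPS*.
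- Puterman (1994). *Markov Decision Processes*. Wiley.
- Rao, Jayanth, Eysenbach, Fisac (2026). A unified Bellman operator for safety-critical reinforcement learning. arXiv:2610.12420.
- Veviurko, Böhmer, de Weerdt (2024). To the max: reinventing reward in reinforcement learning. arXiv:2402.01361.
- Xiong, Du, Huang (2023). Provably safe reinforcement learning with step-wise violation constraints. *NeurIPS*.
- Yang, Littman, Carbin (2022). On the (in)tractability of reinforcement learning for LTL objectives. *IJCAI*.
- Yang, Zheng, Li, et al. (2023). Feasible policy iteration for safe reinforcement learning. arXiv:2304.08845.
- Yu, Ma, Li, Chen (2022). Reachability constrained reinforcement learning. *ICML*. arXiv:2205.07536.
- Zhang, Zhou, Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.
- Zhang, Ji, Du (2022). Horizon-free reinforcement learning in polynomial time: the power of stationary policies. *COLT*.
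- Zhang, Yang, Lyu, Li, Zhang (2026). Augmented Lagrangian multiplier network for state-wise safety in reinforcement learning. arXiv:2605.00667.
- Zhou, Zhang, Fazel, Du (2026). Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.
- Zuo, Stradi, Xue, Vakili (2026). Instance-dependent regret for CMDPs with step-wise constraints. arXiv:2610.02520.

## A Proofs

### A.1 Proof of Lemma 3.2

Suppose $V_h^\pi(s)=0$. After any history of positive probability, the continuation of $\pi$ is almost surely safe. So every visited state is in $\mathcal S_f$, and every played pair is feasible. The converse holds because $h\le0$ on $\mathcal S_f$.

Thus $V^*$ is the optimal value of the discounted MDP restricted to feasible pairs. The peak equals $y_0+\sum_t(y_{t+1}-y_t)$, a total nonnegative cost in the finite MDP with states $(s,y)$. A finite MDP with discounted rewards, or with total nonnegative costs, has a deterministic stationary policy that is optimal from every state (Puterman, 1994, Sections 6.2 and 7.3). ∎

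### A.2 Proof of Proposition 3.3

Initially all feasible pairs are permitted. While this holds, $\mathcal S_f\subseteq F$, because each feasible state has a feasible action by Lemma 3.2. A deleted pair has a successor outside $F\supseteq\mathcal S_f$, so it is not feasible. This proves the first two claims by induction. Each episode that starts in $F$ and leaves it deletes a new pair. ∎

### A.3 Proof of Theorem 5.2, Part 1

This is a certainty-equivalence argument. The permitted sets are eventually constant, and we consider their final values.

Call a finite path *playable* if it has positive probability under $d_0$ and $P$, and either starts outside $F$ or uses only permitted actions. Each late exploratory episode follows a given playable path, without a reset, with conditional probability bounded below. By the conditional Borel–Cantelli lemma, almost surely every playable path occurs infinitely often.

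Let $s\in\mathcal S_0\cap F$. No playable path from $s$ leaves $F$, since that would cause another deletion. Hence $s\in\mathcal S_f$, and all pairs on these paths are feasible. By Proposition 3.3, the permitted actions along these paths are exactly the feasible ones. If instead $s\in\mathcal S_0\setminus F$, then $s\notin\mathcal S_f$ and every path from $s$ of positive probability is playable.

In both cases, the estimated rows relevant to $s$ converge to the true rows, and eventually have the true supports.

The return of a fixed stationary policy is continuous in the kernel. So is the safety value of a stationary policy of $(s,y)$, among kernels with a fixed support. Indeed, $y$ is constant on each recurrent class, the support determines these classes, and their absorption probabilities solve a nonsingular linear system.

There are finitely many deterministic stationary policies. So for large $j$, any of them that is optimal in the estimated model is also the best of them in $M$. Lemma 3.2 completes the proof. ∎

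### A.4 Proof of Theorem 5.2, Part 3

The proof has the following structure.

1. The confidence sets contain the true kernel and are narrow.
2. The table satisfies a Bellman inequality, so its residual is small at pairs that can be revisited often.
3. Only logarithmically many scales of each visit count matter.
4. The level-$i$ increment has total variance about $2^{-i}N$, which offsets its $2^i$ blocks.
5. These facts bound the sum of the residuals.
6. The residuals bound the gaps.

Fix a stage and one critic. If $N<16S$, the $N$ episodes contribute at most $32S$ to the sum of gaps. So assume $N\ge16S$, which gives $S\le2^I<2S$.

Throughout, $P$ denotes the row of $M_q$ at the pair under discussion, and $\mathrm{Var}$ is taken under $P$. By Assumption 5.1, every policy in $M_q$ reaches $\dagger$ within $S$ steps with probability bounded below. (Otherwise the decreasing sets of states from which $\dagger$ can surely be avoided for $t$ steps would stabilize at a nonempty set.) Episode lengths therefore have bounded expectation, which justifies optional stopping below.

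**Step 1 (Confidence sets).** Call a step of the critic *valid* if the true rows pass all tests, for all nodes and actions, at that step and all earlier ones. Let $G$ be the event that all its steps are valid.

A test function $f$ takes values in $[0,1]$ and is fixed at the start of its block. Since $e^u\le1+u+u^2$ for $|u|\le1$, for $\lambda\in(0,1]$ the processes
$$\exp\big(\pm\lambda n_i(\hat p_i-P)f-\lambda^2n_i\mathrm{Var}f\big)$$
are supermartingales within the block. By Ville's inequality, with probability at least $1-2e^{-\iota/2}$, we have $|(\hat p_i-P)f|\le\lambda\mathrm{Var}f+\iota/(2\lambda n_i)$ throughout the block.

Apply this to the at most $2/\eta$ powers of two in $(\eta/2,1]$. Rounding $\lambda$ down to such a power gives (1). There are at most $5S^3A$ tests over all blocks, so
$$\Pr(G^c)\le20S^5ANe^{-\iota/2}\le1/N.$$

At a valid step with $n\ge1$, we claim that every $p\in\mathcal P(x,a)$ satisfies
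$$|(p-P)f|\le4\lambda\mathrm{Var}f+4\eta P|f-Pf|+\frac{10S\iota}{\lambda n}\tag{3}$$
for all $f:\mathcal S\to[0,1]$ and $\lambda\in(0,1]$. We also claim that
$$|(p-P)D_i[x]|\le4\lambda\mathrm{Var}D_i[x]+\frac{2\iota}{\lambda n_i}+\frac{8S\iota}{n}\tag{4}$$
whenever $i\le I$, $n_i\ge1$ and $\lambda\in[\eta,1]$.

The indicator tests give $|p_{s'}-P_{s'}|\le\lambda(p_{s'}+P_{s'})+2\iota/(\lambda n)$. Taking $\lambda=1/2$ yields $p_{s'}\le3P_{s'}+8\iota/n$. Substituting back,
$$|p_{s'}-P_{s'}|\le4\lambda'P_{s'}+\frac{10\iota}{\lambda'n}\qquad\text{for all }\lambda'\in[\eta,1].$$
Put $u=f-Pf$ and choose $\lambda'=\max\{\lambda|u(s')|,\eta\}$. Multiplying by $|u(s')|$ and summing over $s'$ gives (3). For (4), apply (1) to both $p$ and $P$, and use $\mathrm{Var}_pf\le pu^2\le3\mathrm{Var}f+8S\iota/n$.

**Step 2 (Bellman inequalities and loops).** Define the residual
$$e_U(x,a)=c(x,a)+\beta PU[x]-U(x).$$
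Call a $[0,1]$-valued $U$ a *subsolution* if $e_U\ge0$ at every nonterminal node and available action.

While all updates have been valid, every such $(x,a)$ satisfies
$$W(x)\le\Big(c(x,a)+\beta PW[x]-\frac1{\max\{n,1\}}\Big)^+.\tag{5}$$
Indeed, $W(x)$ is either zero or was set to a minimum of (2) over an action set containing $a$. The right side of (5) has not decreased since then. So $W$ is a subsolution. Available sets only shrink, so all earlier tables remain subsolutions. The zero function is one as well.

Fix an episode and a set $B$ of nonterminal nodes. Let $\phi_B$ be the increasing limit, starting from $\mathbf 1_B$, of the iteration
$$\phi=1\ \text{on }B,\qquad\phi=0\ \text{on terminal nodes},\qquad\phi(x)\leftarrow\beta\max_{a\text{ available}}P\phi[x]\ \text{elsewhere}.$$
Put $m_B(x,a)=1-\beta P\phi_B[x]$ for $x\in B$. When $\beta=1$, this is the least probability of never returning to $B$. We need two facts.

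First, $\beta^t\phi_B(x_t)+\sum_{u<t}\beta^u\mathbf 1_{x_u\in B}\,m_B(x_u,a_u)$ is a nonnegative supermartingale while the critic acts. Hence, in each episode,
$$\mathbb E\sum_t\beta^t\mathbf 1_{x_t\in B}\,m_B(x_t,a_t)\le1.\tag{6a}$$

Second, let $U$ be a subsolution, $w=\max_BU$ and $g=1-U$. Since $c\le1-\beta$, we have $g(x)\ge\beta Pg[x]$ at nonterminal nodes for every available action. Also $g\ge1-w$ on $B$. Induction on the iteration gives $g\ge(1-w)\phi_B$. Therefore, pointwise in the next state,
$$c+\beta U[x]\le1-\beta g[x]\le w+1-\beta\phi_B[x].\tag{6b}$$

We use two choices of $B$.

*A single node.* Let $\mu=m_{\{x\}}(x,a)$ and $Y=c+\beta U[x]-U(x)$. Then $PY\ge0$, and $PY^+\le\mu$ by (6b). So every subsolution satisfies
$$\beta P\big|U[x]-PU[x]\big|=2P(Y-PY)^+\le2\mu.\tag{7}$$

*All nodes over the current state $s$.* Write $m=m_B(x,a)$ for this $B$. Here $\phi_B$ depends only on the underlying state, so $m$ depends only on $(s,a)$ and the episode. Deletions can only decrease $\phi_B$, so $m$ is nondecreasing over episodes.

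Let $w=\max_BW$ and $n\ge1$. Applying (5) and (6b) at a maximizing node gives $w\le(w+m-1/n)^+$. If $nm<1$, this forces $w=0$. Using (6b) again,
$$n\ge1\ \text{ and }\ nm<1\quad\Longrightarrow\quad e_W(x,a)\le m.\tag{8}$$

**Step 3 (Counting).** Let $\tau_k$ be the number of valid steps the critic takes in episode $k$. It is zero if the critic does not act. For a quantity $g$ attached to steps, write
$$\langle g\rangle=\mathbb E\sum_k\sum_{t<\tau_k}\beta^tg_{k,t},$$
where $k$ runs over the critic's $N$ episodes. Summing (6a) over single nodes gives $\eta\langle\mu\rangle\le1$.

Fix a pair and a block. Index the valid plays of that pair in the block by $u=0,1,\dots$. Let $\omega_u\le1$ be their discount weights, and let $m_u$ be their nondecreasing values of $m$. For any $\theta>0$,
$$\sum_{u\ge1:\ um_u<\theta}m_u\le\theta,\tag{9}$$
because the sum is at most $u^*m_{u^*}$ for its largest index $u^*$.

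Next put $Z_u=\eta+\sum_{u'\le u}\omega_{u'}m_{u'}$. If $um_u\ge\eta$, then $u\ge1$ and $Z_u\le\eta+(u+1)m_u\le3um_u$. Hence
$$\frac{\omega_u}{u}\le\frac{3\omega_um_u}{Z_u}\le3\log\frac{Z_u}{Z_{u-1}}.$$
By (6a), the final value of $Z$ has mean at most $\eta+N$. Also $\log(1+N/\eta)\le\iota$. Telescoping, applying Jensen's inequality, and summing over pairs and level-$i$ blocks gives
$$\Big\langle\frac{\mathbf 1\{n_im\ge\eta\}}{n_i}\Big\rangle\le3\iota\,2^iSA.\tag{10}$$

**Step 4 (Variances).** Let $W_{k,t}$ be the table after the first $t$ updates of episode $k$. At each step, let $e=e_W(x,a)$ be the residual before the update, and let $\Delta$ be the increase made by the update. The increases sum to at most $S^2$. Define
$$\mathcal E=\langle e\rangle+S^2<\infty,\qquad L_k=\sum_{t<\tau_k}\beta^tc_t+\beta^{\tau_k}W_{k,\tau_k}(x_{\tau_k})\in[0,1].$$
Let $\mathbb E_k$ condition on the history up to and including the initial node $x_0$ of episode $k$.

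The conditional mean of $c_t+\beta W_{k,t+1}(x_{t+1})-W_{k,t}(x_t)$ lies in $[e_t,e_t+\Delta_t]$. By telescoping,
$$R_k:=\mathbb E_kL_k-W_{k,0}(x_0)\ge0,\qquad\mathbb E\sum_kR_k\le\mathcal E.\tag{11}$$

Now let $U=U_{i-1}$ and $D=D_i$, where $0\le i\le I+1$. Within an episode $U$ is fixed, and $D$ is nondecreasing with $0\le D\le W-U$. Since $U_i$ is a subsolution,
$$D(x)-\beta PD[x]=e_U-e_{U_i}\le e_U.$$
Both terms on the left lie in $[0,1]$, so the difference of their squares is at most $2e_U$. Thus $v_i:=\beta\,\mathrm{Var}D[x]$ satisfies
$$v_i\le\beta P\big(D[x]^2\big)-\big(\beta PD[x]\big)^2\le\beta P\big(D[x]^2\big)-D(x)^2+2e_U.$$
Sum this with weights $\beta^t$ and take $\mathbb E_k$. The first two terms on the right telescope to at most $\mathbb E_k\beta^{\tau_k}(W_{k,\tau_k}-U)(x_{\tau_k})$. Moreover,
$$\mathbb E_k\Big[\sum_{t<\tau_k}\beta^te_U+\beta^{\tau_k}(W_{k,\tau_k}-U)(x_{\tau_k})\Big]=\mathbb E_kL_k-U(x_0).$$
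It follows that
$$\mathbb E_k\sum_{t<\tau_k}\beta^tv_i\le2\big(\mathbb E_kL_k-U(x_0)\big)=2R_k+2(W_{k,0}-U_{i-1})(x_0).$$

The initial node has a fixed law $\nu$ and is independent of the past. The average $\nu W$ is nondecreasing in time and lies in $[0,1]$. For $i\ge1$, the quantity $\nu(W_{k,0}-U_{i-1})$ is at most the increase of $\nu W$ over the current level-$(i-1)$ block, which has $2^{1-i}N$ episodes. Hence
$$\sum_k\nu(W_{k,0}-U_{i-1})\le2^{1-i}N.$$
For $i=0$ this is trivial. We conclude that
$$\langle v_i\rangle\le2\mathcal E+2^{2-i}N\qquad(0\le i\le I+1).\tag{12}$$
The same telescoping with $U=0$ and $D=W$ shows that $v:=\beta\,\mathrm{Var}W[x]$ has $\langle v\rangle\le2N$.

**Step 5 (Summing the residuals).** Let $p$ attain the minimum in (2) for the action played. Since $W(x)\ge Q(x,a)-\Delta$,
$$e\le\Delta+\frac1{\max\{n,1\}}+\beta(P-p)W[x].\tag{13}$$
The terms $\Delta$ contribute at most $S^2$ in total, and we omit them from the totals below. Divide the valid steps into four types.

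*Type 1: $n_I=0$.* There are at most $2^ISA\le2S^2A$ such steps, and each has $e\le1$.

*Type 2: $n_I\ge1$ and $nm<1$.* By (8), and by (9) at level $0$ with $\theta=1$, these contribute at most $SA$.

*Type 3: $n_I\ge1$, $nm\ge1$ and $n_Im<\eta$.* In (13), apply (3) with $\lambda=1/N$, then (7) and $1/n\le m$. This gives
$$e\le\Delta+4v/N+8\eta\mu+11SN\iota\,m.$$
By (9) at level $I$, the values of $m$ on these steps sum to at most $2^ISA\eta\le2A/N$. The contribution is at most $16+22SA\iota$.

*Type 4: all remaining steps.* Here $n_im\ge n_Im\ge\eta$ for every $i\le I$. Put $J=I+2$ and
$$\lambda_i=\min\Big\{2^i\iota\sqrt{SA/N},\ \frac1{16J}\Big\}\qquad(0\le i\le I+1).$$
These lie in $[\eta,1]$, since $J\le S^2$ and $N\ge16$. In (13), expand $W=\sum_iD_i$. Apply (4) to $D_0,\dots,D_I$. Apply (3) to $D_{I+1}=W-U_I$, using (7) for both $W$ and $U_I$. Then
$$e\le\Delta+16\eta\mu+\sum_{i=0}^{I+1}4\lambda_iv_i+\sum_{i=0}^{I}\frac{2\iota}{\lambda_in_i}+\frac{9JS\iota}{n}+\frac{10S\iota}{\lambda_{I+1}n}.$$
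The term $16\eta\mu$ contributes at most $16$. By (12), the variance terms contribute at most $\mathcal E/2+16J\iota\sqrt{SAN}$. By (10), the last three terms contribute at most
$$\iota^2SA\Big(\sum_{i=0}^I\frac{6\cdot2^i}{\lambda_i}+27JS+\frac{30S}{\lambda_{I+1}}\Big)=O\big(J\iota\sqrt{SAN}+J\iota^2S^2A\big).$$
Here we used $1/\lambda_i\le2^{-i}\iota^{-1}\sqrt{N/(SA)}+16J$ and $S\le2^I<2S$.

Adding the four types and moving $\mathcal E/2$ to the left gives, with an absolute constant,
$$\mathcal E=O\big(J\iota\sqrt{SAN}+J\iota^2S^2A\big).\tag{14}$$
If $M_q$ is deterministic, all variances vanish. Taking every $\lambda_i=1$ then removes the first term.

**Step 6 (From residuals to gaps).** Let $\delta_k=\mathbb E_k\mathbf 1_{G^c}$, so that $\mathbb E\sum_k\delta_k\le1$. We bound each critic's part of the gap by $R_k+\delta_k$. If an earlier step was invalid, then $\delta_k=1$ and the bounds below are trivial. So assume that $W_{k,0}$ is a subsolution.

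By optional stopping, $W_{k,0}(x_0)$ is then at most the expected discounted cost, including the terminal value, of any policy that uses available actions.

*Safety critic, $s_0\notin F$.* The preceding observation gives $W_{k,0}(x_0)\le V^*_{h,q}(s_0)$. On $G$, the quantity $L_k$ is the peak of the episode. Therefore
$$V^{\pi_k}_{h,q}(s_0)-V^*_{h,q}(s_0)\le R_k+\delta_k.$$

*Reward critic, $s_0\in\mathcal S_f$.* By Proposition 3.3, an optimal feasible policy uses available actions and stays in $F$. So $W_{k,0}(s_0)\le1-(1-\beta)V^*(s_0)$. On $G$ we have $L_k=1-(1-\beta)\sum_{t<\tau_k}\beta^tr_t$, and any later rewards are nonnegative. Since $R_k\ge0$,
$$(1-\beta)\big(V^*(s_0)-V^{\pi_k}(s_0)\big)^+\le R_k+\delta_k.$$
Recall that $1-\gamma\le2(1-\beta)$.

By (11), each critic contributes $O(\mathcal E+1)$ per stage. It remains to count the safety term for episodes with $s_0\in F$. Their peak is zero unless they leave $F$, so by Proposition 3.3 they contribute at most $SA$ over the whole run. Each exploratory episode contributes at most $2$.

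The stages that meet the first $K$ episodes have $N=2^j\le2K$, and $J,\iota=O(\ell)$. All gaps are nonnegative, so we may sum (14) over these complete stages. This proves part 3. ∎

### A.5 Proof of Theorem 5.3

Take $n=S-2$ safe initial states with uniform $d_0$, a state $b$ with $h(b)=1$ that leads to $\dagger$, and zero rewards. Each action at an initial state leads to $b$ or to $\dagger$. For each initial state $s$, draw a special action $a_s$ uniformly and independently. It suffices to prove the bounds on average over these draws.

**Part 1.** We adapt the bandit argument of Auer et al. (2002). Let $\epsilon=\frac18\sqrt{nA/K}\le\frac18$. The special action leads to $b$ with probability $\frac12-\epsilon$, and the others do so with probability $\frac12$. The gap of $\pi_k$ at $s$ is $\epsilon(1-\pi_k(a_s\mid s))$.

Fix $s$ and the special actions of the other states. Let $\mathbb P_a$ be the law of the first $K$ episodes when $a_s=a$. Let $\mathbb P_0$ be their law when $s$ has no special action. If $T_a$ counts the plays of $(s,a)$, then
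$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=-\tfrac12\log(1-4\epsilon^2)\,\mathbb E_0T_a\le4\epsilon^2\,\mathbb E_0T_a,\qquad\sum_a\mathbb E_0T_a=K/n.$$
Pinsker's and Jensen's inequalities give
$$\frac1A\sum_a\mathbb E_a\pi_k(a\mid s)\le\frac1A+\sqrt{\frac{2\epsilon^2K}{nA}}\le\frac34.$$
So each episode has average gap at least $\epsilon/4$, and the total is at least $\sqrt{nAK}/32$.

**Part 2.** Let the special action lead to $\dagger$ and all others lead to $b$. Every initial state is feasible and is drawn infinitely often. Until $a_s$ is played, it is conditionally uniform among the actions not yet tried at $s$. So the expected number of violating episodes from $s$ is at least $(A-1)/2$. Summing over the $n$ initial states completes the proof. ∎
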